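# A Short Proof of the Transformational Characterization of Markov Equivalence for Directed Maximal Ancestral Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Spirtes (2005a) proved that two directed maximal ancestral graphs are Markov equivalent exactly when they are linked by single mark changes that never leave the equivalence class. Their argument rests on the discriminating path criterion for equivalence and on two results from the theory of complete orientation rules. This paper derives the theorem directly from the definition of m-separation. The key observation is that a largest set separating two vertices, taken together with those vertices, is closed under ancestors in every member of the equivalence class at once. We also show by example that the transformation sometimes requires a detour, which refutes a conjecture of Zhang and Spirtes.

## 1 INTRODUCTION

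Markov equivalent directed acyclic graphs (DAGs) can be turned into one another by reversing one edge at a time within their equivalence class (Chickering 1995). When some variables are latent, the independence structure of the observed ones is described by a directed maximal ancestral graph, or DMAG (Richardson and Spirtes 2002), and the natural step is to add or remove one arrowhead. Tian (2005) and Zhang and Spirtes (2005a) determined when such a step preserves equivalence. Zhang and Spirtes further proved that these steps connect every equivalence class, a fact later applied to the enumeration of equivalent graphs (Wienöbst et al. 2023).

Theirs is the only earlier proof we know of, and it imports four results:

- the characterization of maximality by inducing paths (Richardson and Spirtes 2002);
- the characterization of equivalence by discriminating paths (Spirtes and Richardson 1996);
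- the existence of "loyal equivalent graphs" (Zhang and Spirtes 2005b);
- a property of invariant bi-directed edges (Ali et al. 2005).

The last two come from the completeness theory of orientation rules and carry much of the difficulty.

The proof given here assumes none of these results, nor any other theorem on ancestral graphs. We keep the two-stage plan of Zhang and Spirtes, which is to remove dispensable bi-directed edges and then reverse directed edges in the order devised by Chickering. The new ingredient is to pool the ancestor relations of the whole class into one preorder. A single lemma about this preorder justifies both stages.

The rest of this section fixes terminology. Section 2 contains the proof, followed by the example on detours, on which the proof does not depend. Section 3 concludes.

### 1.1 ANCESTRAL GRAPHS

Graphs are finite and have no loops. Two vertices are joined by at most one edge, which is **directed** ($\to$) or **bi-directed** ($\leftrightarrow$). Each end of an edge carries a **mark**, either a tail or an arrowhead. We write $U \ast\!\!\to V$, and say that the edge is **into** $V$, if $U\to V$ or $U\leftrightarrow V$. If $U\to V$, then $U$ is a **parent** of $V$. If $U=V$ or a directed path leads from $U$ to $V$, then $U$ is an **ancestor** of $V$ and $V$ is a **descendant** of $U$.

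**Definition 1 (ancestral).** *A graph is **ancestral** if it has no directed cycle and no directed path joins the endpoints of a bi-directed edge.*

An ancestral graph has a **topological order**, in which every vertex comes after its parents. The definition also gives the following at once.

> **(T)** If $U\ast\!\!\to V\to B$ in an ancestral graph and $U$ is adjacent to $B$, then $U\ast\!\!\to B$. If moreover $U\to V$, then $U\to B$.

A **walk** may repeat vertices and edges, whereas a **path** may not. An interior occurrence of a vertex on a walk is a **collider** if the edges before and after it are both into it. Otherwise it is a **non-collider**. A **collider path** is a path whose interior vertices are all colliders.

**Definition 2 (m-separation).** *Let $X,Y$ be distinct vertices outside a set $\mathbf Z$. A walk between them is **active** given $\mathbf Z$ if its non-colliders lie outside $\mathbf Z$ and each of its colliders has a descendant in $\mathbf Z$. The set $\mathbf Z$ **m-separates** $X$ and $Y$ if no path between them is active given $\mathbf Z$.*

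**Definition 3 (DMAG).** *A **DMAG** is an ancestral graph in which every two non-adjacent vertices are m-separated by some set.*

### 1.2 MARKOV EQUIVALENCE AND OPEN WALKS

**Definition 4 (Markov equivalence).** *Two ancestral graphs on the same vertices are **Markov equivalent** if they have the same m-separations.*

Separation of two sets of vertices is defined pair by pair, so pairs suffice here. Adjacent vertices are never m-separated. Hence equivalent DMAGs have the same adjacencies.

Call a walk **open** given $\mathbf Z$ if its colliders lie in $\mathbf Z$ and its non-colliders lie outside $\mathbf Z$. The following reformulation of m-separation is standard (see, e.g., Koster 2002). We include its proof for completeness and then use it without comment.

**Proposition 1.** *In an ancestral graph, distinct vertices $X,Y\notin\mathbf Z$ are m-separated by $\mathbf Z$ if and only if no walk between them is open given $\mathbf Z$.*

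**Proof:** An active path becomes an open walk if, at each collider outside $\mathbf Z$, we go down a shortest directed path to $\mathbf Z$ and back.

Conversely, an open walk is active, and we claim that a shortest active walk is a path. If $V$ occurs twice on it, delete the part between the two occurrences. If the merged occurrence is a non-collider, so was one of the original two, and $V\notin\mathbf Z$. If it is a collider, then either the first occurrence was a collider, or the deleted part leaves $V$ along directed edges and, by acyclicity, follows them to a collider. Either way $V$ has a descendant in $\mathbf Z$. So the shorter walk is active, a contradiction. $\square$

## 2 CONNECTING EQUIVALENT DMAGS

Fix a Markov equivalence class $\mathcal E$ of DMAGs. A **mark change** replaces an edge $A\to B$ by $A\leftrightarrow B$, or the reverse. Following Zhang and Spirtes, we call it **legitimate** if it takes a member of $\mathcal E$ to a member of $\mathcal E$. The inverse of a legitimate change is legitimate.

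Section 2.1 introduces the preorder, section 2.2 uses it to find legitimate changes, and section 2.3 proves the theorem.

### 2.1 THE ANCESTRAL PREORDER

Write $U\preceq V$ if there is a sequence $U=V_0,\dots,V_k=V$, with $k\ge 0$, such that each edge $V_{i-1}\to V_i$ occurs in some member of $\mathcal E$. Different edges may come from different members. Two vertices are **comparable** if $U\preceq V$ or $V\preceq U$.

In a single graph, it is familiar that a separating set can be enlarged by ancestors, and that the ends of an inducing path cannot be separated (see Richardson and Spirtes 2002). Taking a largest separating set makes this reasoning work for the entire class.

**Lemma 1.** *Suppose some member of $\mathcal E$ has a collider path between $X$ and $Y$ on which every interior vertex $V$ satisfies $V\preceq Y$. Then $X$ and $Y$ are adjacent.*

**Proof:** Suppose not. Let $\mathbf Z$ be a largest set that m-separates $X$ and $Y$, a condition that is the same in all members of $\mathcal E$. We claim that $\mathbf S=\mathbf Z\cup\{X,Y\}$ is closed under taking parents in every member.

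Otherwise some member has an edge $V\to C$ with $C\in\mathbf S$ and $V\notin\mathbf S$. By the choice of $\mathbf Z$, this member has a walk between $X$ and $Y$ that is open given $\mathbf Z\cup\{V\}$. The walk is not open given $\mathbf Z$, so $V$ occurs on it, always as a collider. If $C\in\mathbf Z$, replace each occurrence of $V$ by $V\to C\leftarrow V$. If $C=Y$, follow the walk from $X$ to the first occurrence of $V$ and finish with $V\to Y$. The case $C=X$ is symmetric. In each case the new walk is open given $\mathbf Z$, which is impossible.

By the claim, $\mathbf S$ contains every $V\preceq Y$. So the interior of the given collider path lies in $\mathbf Z$. That path is then open given $\mathbf Z$, a contradiction. $\square$

### 2.2 CHANGING ONE MARK

Given an edge $A\ast\!\!\to B$, let $\mathbf K$ be the smallest set that contains $A$ and contains every parent of $B$ joined by a bi-directed edge to a member of $\mathbf K$. Consider the condition

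> **(∗)** Every vertex outside $\mathbf K\cup\{B\}$ with an edge into a vertex of $\mathbf K$ is adjacent to $B$.

Neither $\mathbf K$ nor (∗) depends on whether the edge is $A\to B$ or $A\leftrightarrow B$.

The next lemma is a version of the sufficient conditions of Zhang and Spirtes (2005a, Lemma 1) and Tian (2005, Theorem 3). Both papers shortcut inducing paths to establish maximality, and then appeal to the discriminating path criterion. Shortcutting open walks gives both conclusions together.

**Lemma 2.** *Let $\mathcal G^{\to}$ and $\mathcal G^{\leftrightarrow}$ be ancestral graphs that differ only in having $A\to B$ and $A\leftrightarrow B$, respectively. If (∗) holds, they are Markov equivalent. In particular, if one is a DMAG, so is the other.*

**Proof:** Fix $X,Y,\mathbf Z$, and let $w$ be a shortest open walk between $X$ and $Y$ in either one of the two graphs. It suffices to show that $w$ has the same colliders in both.

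If it does not, then $w$, read in a suitable direction, has consecutive vertices $W,A,B$ with $W\ast\!\!\to A$ in $\mathcal G^{\leftrightarrow}$. Let $(U,V)$ be the first step of $w$ such that $V\in\mathbf K$ and $U\ast\!\!\to V$ in $\mathcal G^{\leftrightarrow}$. This step comes no later than $(W,A)$. So $w$ has a segment
$$s=\langle U,V,\dots,A,B\rangle \qquad(\text{possibly } V=A)$$
with at least two edges. Note that $V\to B$ in $\mathcal G^{\to}$. We obtain a contradiction by shortening $w$ while keeping it open.

Suppose $U=B$, and delete $s$. The segment has an arrowhead at $B$ at both ends. So if the merged occurrence of $B$ is interior, each of its two edges is into $B$ exactly when $B\in\mathbf Z$. The walk remains open.

Suppose $U\ne B$. Then $U$ is adjacent to $B$, by (∗) or because $U\in\mathbf K$. Replace $s$ by the edge between them. By (T) in $\mathcal G^{\to}$, this edge is into $B$, so the collider status of $B$ is unchanged. For $U$ there are two cases.

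- If $U\to V$, then $U\neq A$, since $\mathcal G^{\leftrightarrow}$ cannot contain $A\to V\to B$. By (T), $U\to B$ in both graphs, and the mark at $U$ is unchanged.
- If $U\leftrightarrow V$, the mark at $U$ changes only if the new edge is $U\to B$. But then $U\in\mathbf K$. By the choice of $(U,V)$, this occurrence of $U$ either starts the walk or has a tail on the preceding edge, so its status is unchanged.

Again the walk remains open. This proves equivalence. The last assertion follows because the two graphs have the same adjacencies. $\square$

Lemma 1 allows us to verify (∗) in whichever member of the class is convenient.

**Lemma 3.** *Let $\mathcal G\in\mathcal E$ contain $A\ast\!\!\to B$, where $A\preceq B$, and suppose that changing the mark at $A$ leaves the graph ancestral. Suppose also that some $\mathcal G'\in\mathcal E$ contains $B\ast\!\!\to A$ and has all the arrowheads that $\mathcal G$ has at vertices of $\mathbf K$ (computed in $\mathcal G$). Then the change is legitimate.*

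**Proof:** Let $X\notin\mathbf K\cup\{B\}$ have an edge into $V\in\mathbf K$ in $\mathcal G$. Extend this edge to a path $X\ast\!\!\to V\leftrightarrow\cdots\leftrightarrow A$ through $\mathbf K$, possibly with $V=A$, and append $B$. In $\mathcal G'$ this is a collider path whose interior vertices are all $\preceq B$. By Lemma 1, $X$ is adjacent to $B$. So (∗) holds and Lemma 2 applies. $\square$

**Lemma 4.** *Let $\mathcal G\in\mathcal E$ contain $A_0\leftrightarrow B_0$, where $A_0\preceq B_0$. Then $\mathcal G$ has an edge $A\leftrightarrow B$, with $A$ an ancestor of $A_0$ and $B$ a descendant of $B_0$, whose change to $A\to B$ is legitimate.*

**Proof:** Fix a topological order of $\mathcal G$. Among the edges $A\leftrightarrow B$ with $A$ an ancestor of $A_0$ and $B$ a descendant of $B_0$, choose one with $A$ earliest and, subject to that, $B$ latest.

Changing it to $A\to B$ creates no directed cycle, because $B$ is not an ancestor of $A$. Suppose it creates a directed path from $C$ to $D$ for some remaining edge $C\leftrightarrow D$. The path uses $A\to B$, so in $\mathcal G$ the vertex $C$ is an ancestor of $A$ and $D$ is a descendant of $B$. Our choice forces $(C,D)=(A,B)$, but that edge is no longer bi-directed. Thus the new graph is ancestral.

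Since $A\preceq A_0\preceq B_0\preceq B$, Lemma 3 applies with $\mathcal G'=\mathcal G$. $\square$

### 2.3 THE MAIN THEOREM

Call a member of $\mathcal E$ **reduced** if none of its bi-directed edges has comparable endpoints. The theorem follows from two intermediate results: every member is linked to a reduced one, and any two reduced members are linked to each other.

**Theorem 1.** *Every member of $\mathcal E$ can be turned into a reduced member by legitimate mark changes, each of which removes an arrowhead.*

**Proof:** Apply Lemma 4 as long as the graph is not reduced. Each application lowers the number of bi-directed edges. $\square$

**Theorem 2.** *Any two reduced members $\mathcal G,\mathcal G'$ of $\mathcal E$ are linked by legitimate mark changes.*

**Proof:** In a reduced member, an edge is bi-directed exactly when its endpoints are incomparable. So $\mathcal G$ and $\mathcal G'$ have the same bi-directed edges, and they differ only in edges that they direct oppositely. Call these edges *discordant*. We use induction on their number, there being nothing to prove when it is zero.

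Fix a topological order of $\mathcal G$. As in Chickering (1995), choose a discordant edge $A\to B$ of $\mathcal G$ with $B$ earliest and, subject to that, $A$ latest. Let $\mathcal G_1$ be the result of changing it to $A\leftrightarrow B$.

On any other directed path from $A$ to $B$ in $\mathcal G$, each edge either ends before $B$, or ends at $B$ and starts after $A$. No such edge is discordant, so the path would form a directed cycle with $B\to A$ in $\mathcal G'$. Hence there is no such path, and $\mathcal G_1$ is ancestral. Moreover, all vertices of $\mathbf K$ precede $B$, so every edge of $\mathcal G$ into a vertex of $\mathbf K$ is the same in $\mathcal G'$. By Lemma 3, $\mathcal G_1\in\mathcal E$.

Since $B\to A$ in $\mathcal G'$, we have $B\preceq A$. Lemma 4, applied to $B\leftrightarrow A$ in $\mathcal G_1$, legitimately directs some bi-directed edge out of an ancestor of $B$. The endpoints of that edge are then comparable. As $\mathcal G$ is reduced, it must be the edge between $A$ and $B$. As $A$ is not an ancestor of $B$ in $\mathcal G_1$, it becomes $B\to A$.

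The resulting member is reduced and has one discordant edge fewer. $\square$

**Theorem 3 (Zhang and Spirtes 2005a).** *DMAGs $\mathcal G$ and $\mathcal G'$ are Markov equivalent if and only if some sequence of single mark changes leads from $\mathcal G$ to $\mathcal G'$ with every graph along the way a DMAG Markov equivalent to $\mathcal G$.*

**Proof:** If there is such a sequence, its last graph $\mathcal G'$ is equivalent to $\mathcal G$. Conversely, let both graphs lie in $\mathcal E$. Theorem 1 takes them to reduced members $\mathcal H$ and $\mathcal H'$. Go from $\mathcal G$ to $\mathcal H$, then to $\mathcal H'$ by Theorem 2, and then undo the changes that took $\mathcal G'$ to $\mathcal H'$. $\square$

This completes the proof of the characterization.

The sequence just constructed may alter marks on which $\mathcal G$ and $\mathcal G'$ already agree. Zhang and Spirtes (2005a, section 2.3) conjectured that such detours can always be avoided. Tian (2005, Conjecture 1) conjectured that some edge on which the two graphs differ always admits a legitimate change. Both conjectures are false.

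**Proposition 2.** *There are distinct Markov equivalent DMAGs $\mathcal G,\mathcal G'$ such that no edge on which they differ admits a legitimate mark change in $\mathcal G$.*

**Proof:** Let $i$ range over $\{1,2\}$ and put $j=3-i$. Start with the nine vertices $R,A_i,P_i,D_i,F_i$ and the edges
$$A_i\to P_i\to F_i,\qquad A_i\to D_i\to F_j,\qquad P_i\leftarrow R\to D_i .$$
Add two non-adjacent vertices $C_1,C_2$, each having all nine as parents. Call this DAG $\mathcal D$. Like every DAG it is a DMAG, and we let $\mathcal E$ be its class.

Obtain $\mathcal G$ by making the following edges bi-directed, in the order listed, first for $i=1$ and then for $i=2$:
$$A_iD_i,\qquad F_iC_i,\qquad P_iC_i,\qquad A_iC_i .$$
When its turn comes, each edge is the only directed path between its endpoints, so the graph stays ancestral. Condition (∗) holds for $A_iD_i$ because at that point no edge is into $A_i$. For the other three edges, only $C_j$ could violate (∗). But $C_j$ is a parent of nothing, and bi-directed edges only ever join vertices with equal subscripts, so $C_j$ has no edge into $\mathbf K$. By Lemma 2, $\mathcal G\in\mathcal E$.

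Exchanging each $P_i$ with $D_i$, and $F_1$ with $F_2$, is an automorphism of $\mathcal D$. It therefore carries $\mathcal G$ to a member $\mathcal G'$ of $\mathcal E$, whose bi-directed edges are $A_iP_i$, $F_jC_i$, $D_iC_i$ and $A_iC_i$. The two graphs differ in six edges for each $i$:

| In $\mathcal G$ | In $\mathcal G'$ | Making this one change in $\mathcal G$ creates |
|---|---|---|
| $A_i\leftrightarrow D_i$ | $A_i\to D_i$ | $A_i\to D_i\to C_i\leftrightarrow A_i$ |
| $P_i\leftrightarrow C_i$ | $P_i\to C_i$ | $A_i\to P_i\to C_i\leftrightarrow A_i$ |
| $F_i\leftrightarrow C_i$ | $F_i\to C_i$ | $P_i\to F_i\to C_i\leftrightarrow P_i$ |
| $D_i\to C_i$ | $D_i\leftrightarrow C_i$ | $D_i\to F_j\to C_i\leftrightarrow D_i$ |
| $A_i\to P_i$ | $A_i\leftrightarrow P_i$ | $D_i\leftrightarrow A_i\leftrightarrow P_i$ |
| $F_j\to C_i$ | $F_j\leftrightarrow C_i$ | $C_j\leftrightarrow F_j\leftrightarrow C_i$ |

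The first four configurations are not ancestral. The last two are collider paths with non-adjacent ends, which Lemma 1 excludes because $A_i\preceq P_i$ and $F_j\preceq C_i$.

The only other mark changes on these edges produce $D_i\to A_i$, $C_i\to P_i$ or $C_i\to F_i$. None of these occurs in a member of $\mathcal E$, by Lemma 1 applied respectively to the paths $R\to D_i\leftarrow A_i$, $\;D_i\to C_i\leftarrow P_i$ and $D_i\to C_i\leftarrow F_i$ of $\mathcal D$. $\square$

## 3 CONCLUSION

The transformational characterization needs only two facts about m-separation: a largest separating set is closed under the ancestor relations of the whole class (once its two endpoints are included), and an open walk can be shortcut past an edge satisfying (∗). The rest of the proof consists of choosing extreme edges in a topological order.

The argument also yields, for DMAGs, the existence of loyal equivalent graphs, which the original proof took as an input. The reduced graph given by Theorem 1 keeps every directed edge of the starting graph. Its bi-directed edges have incomparable endpoints, so they are bi-directed throughout the class.

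Two natural strengthenings of the theorem fail. Zhang and Spirtes (2005a) and Tian (2005) observed that it does not extend to ancestral graphs with undirected edges. Proposition 2 shows that, unlike Chickering's transformation for DAGs, the transformation for DMAGs cannot always be confined to the edges on which the two graphs differ.
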